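# THE SIZE OF OPTIMALITY CERTIFICATES FOR RANDOMLY PERTURBED SMOOTH CONVEX INTEGER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimality certificate for a convex problem with $n$ integer variables may need $2^n$ half-spaces. We determine how much of this survives a random linear perturbation. Take any smooth convex objective and any feasible set in $\{0,\dots,D\}^n$. Draw the perturbation uniformly from a convex body containing that set, and scale it by the smoothness matrix and a parameter $\sigma\in[1/n,n]$. If the objective is cut off just above its optimal value, the smallest generalized certificate of Halbig et al. has expected size at most $(1+1/\sigma)^{n/2}$, up to a factor polynomial in $n$ and $\log D$. We construct examples that match this bound up to such a factor. For $\sigma\ge1$ their feasible sets are given by convex constraints.

For unconstrained integer least squares with a uniformly random target and the same cutoff, we obtain $\mathrm{poly}(n)\,2^{n/2}$ for every nonsingular matrix, and the base $\sqrt2$ is best possible. In contrast, certificates built from Lagrange multipliers almost surely need $2^n$ half-spaces for these least squares problems. The upper bounds are existence results.

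## 1. INTRODUCTION

To prove that a solution of a convex integer problem is optimal, one can enclose all better continuous solutions in an open polyhedron without integer points. Each half-space of the polyhedron is checked by a convex program, so the number of half-spaces is the natural measure of the size of such a proof.

Baes et al. (2016) obtained these half-spaces from Lagrange multipliers. They showed that $2^n$ of them suffice, which is the Helly number found by Doignon (1973). Basu et al. (2017) treated more general feasible sets, and Paat et al. (2022) gave a construction for two integer variables. Halbig et al. (2024) introduced *generalized* certificates, whose half-spaces can be chosen more freely, and an algorithm that computes certificates. Most of the certificates they computed were far smaller than $2^n$. They suggested that the freedom in choosing half-spaces could be used to make them smaller still.

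Their example for the tightness of $2^n$ minimizes the distance to the center of the unit cube, like the example of Hijazi et al. (2014) for outer approximation. It has $2^n$ optimal solutions. It therefore does not tell us how far the bound can be improved once ties are destroyed by a random linear term.

We answer this question for smooth objectives with a cutoff close to the optimal value.

a) For every smooth convex objective and every feasible set in $\{0,\dots,D\}^n$, a perturbation of relative size $\sigma\in[1/n,n]$ gives an expected certificate size of at most $\mathrm{poly}(n,\log D)\,(1+1/\sigma)^{n/2}$.

b) We construct matching examples for every such $\sigma$. For $\sigma\geq 1$ they are convex integer programs. For $\sigma<1$ they use a feasible set that is not described by convex constraints.

c) For integer least squares with a uniformly random target, the expected size is at most $\mathrm{poly}(n)\,2^{n/2}$ for every nonsingular matrix, and this is tight for some matrices. Multiplier certificates almost surely need $2^n$ half-spaces.

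In the upper bounds only the linear term is random. The objective, the feasible set and the lattice are arbitrary, and no condition number appears. To our knowledge, no bound with a base below $2$ was known in these settings.

The model follows smoothed analysis (Spielman and Teng 2004), which Röglin and Vöcking (2007) applied to linear integer programs. The upper bound uses a change of variables due to Minty (1962) and a covering estimate in the spirit of Sudakov (1971). The lower bound adapts the hiding sets of Kaibel and Weltge (2015), with centroids in place of segments.

Section 2 states the results. Section 3 relates certificates to coverings by balls and treats multiplier certificates. Sections 4 and 5 prove the upper and lower bounds, and Section 6 lists open questions.

## 2. PROBLEM STATEMENT

Throughout, $n\ge2$ and $q:=1+1/n$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\mathrm{poly}(n)$ for a factor at most $n^C$ with an absolute constant $C$. Numbered statements of Halbig et al. refer to their preprint of April 2022.

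Let $Q$ be a positive definite matrix. Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable with
$$f(z)\le f(p)+\nabla f(p)^\top(z-p)+(z-p)^\top Q(z-p)\qquad\text{for all }z,p. \tag{1}$$
For $\sigma>0$ and $s\in\mathbb R^n$ put $F(z):=f(z)-2\sigma s^\top Qz$. Let $F^*$ be the minimum of $F$ on a nonempty support set $\mathcal Z\subseteq\mathbb Z^n$. We consider
$$\min_{z,y}\ y\quad\text{s.t.}\quad F(z)\le y,\quad y\le U,\quad z\in\mathcal Z,\ y\in\mathbb R. \tag{2}$$
The *cutoff* $U>F^*$ does not change the optimal solutions. A cutoff close to $F^*$ is available whenever one holds the solution that is to be certified.

For Problem (2), Definition 3.4 of Halbig et al. reads as follows after projecting out $y$.

**Definition 2.1 (Generalized certificate).** A *certificate* of size $I$ consists of suspension points $(z_i,y_i)\in\mathbb Z^n\times\mathbb R$ and vectors $h_i\in\mathbb R^n$, $i=1,\dots,I$, such that the sets $H_i:=\{z\mid h_i^\top(z-z_i)<0\}$ satisfy:

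1. $H_i\supseteq\{F<y_i\}$ if $(z_i,y_i)$ is feasible for (2);
2. $H_i\supseteq\{F\le U\}$ if $(z_i,y_i)$ is infeasible;
3. no point of $\mathcal Z$ lies in all $H_i$.

It is a *multiplier certificate* if each $(h_i,0)$ is a conic combination of the gradients of the objective and the constraint functions of (2) at $(z_i,y_i)$.

The certificates of Baes et al. and those computed by Algorithm 1 of Halbig et al. are multiplier certificates.

Let $c=c(s)$ be the least size of a certificate, minimized over $U>F^*$. A certificate remains valid when $U$ is lowered. Hence this size is attained for all $U$ sufficiently close to $F^*$, and lower bounds on $c$ hold for every cutoff. The sets $\{s\mid c(s)\le I\}$ are projections of Borel sets, so $c$ is Lebesgue measurable.

**Definition 2.2 (Random models).** In both of the following models, $s$ is uniform in a set $T$.

- *Bounded model.* Here $f$ is any convex function satisfying (1), $\mathcal Z\subseteq\{0,\dots,D\}^n$ with $D\ge1$, $T$ is a full-dimensional compact convex set containing $\mathcal Z$, and $1/n\le\sigma\le n$.
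- *Least squares model.* Here $f(z)=z^\top Qz$, $\mathcal Z=\mathbb Z^n$, $T=[0,1)^n$ and $\sigma=1$. Thus $F(z)$ equals $(z-s)^\top Q(z-s)$ up to a constant. In estimates we put $D:=1$.

**Theorem 2.3 (Upper bounds).** *Every instance of the bounded model satisfies*
$$\mathbb E\,c\le \mathrm{poly}(n)\,\log^2(2D)\,\Big(1+\frac1\sigma\Big)^{n/2}.$$
*In the least squares model, $\mathbb E\,c\le\mathrm{poly}(n)\,2^{n/2}$ for every positive definite $Q$.*

**Theorem 2.4 (Lower bounds).** *The following holds for all sufficiently large $n$.*

(i) *For every $\sigma\in[1/n,n]$ there is an instance of the bounded model, with $f$ convex quadratic and $D\le n^{5n}$, such that*
$$c\ge n^{-7}\Big(1+\frac1\sigma\Big)^{n/2}$$
*with probability at least $1/2$. If $\sigma\ge1$, then $\mathcal Z$ consists of all integer points satisfying box constraints and one convex quadratic constraint.*

(ii) *There is a matrix $Q$ for which the least squares model has $c\ge 2^{n/2}/(6n^6)$ with probability at least $1/2$.*

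**Example 2.5.** Let $\mathcal Z\subseteq\{0,1\}^n$ be nonempty, and let $f$ be convex with $\beta$-Lipschitz gradient. Lower each linear cost coefficient by an independent uniform amount in $[0,\sigma\beta]$, where $1/n\le\sigma\le n$. This is the bounded model with $T=[0,1]^n$ and $Q$ equal to $\beta/2$ times the identity. Hence $\mathbb E\,c\le\mathrm{poly}(n)(1+1/\sigma)^{n/2}$, which is exponentially smaller than $2^n$ for every fixed $\sigma>1/3$.

Both the free choice of half-spaces and the cutoff are needed for the least squares bound.

**Proposition 2.6.** *In the least squares model, for every $Q$ and almost every $s$, the smallest multiplier certificate has size exactly $2^n$ for every $U>F^*$. If $U$ is sufficiently large, the smallest generalized certificate also has size $2^n$.*

## 3. CERTIFICATES AND COVERINGS

Write $Q=B^\top B$ with $B$ invertible, and use the coordinates $x=Bz$ and $t=Bs$. Put $X:=B\mathcal Z$, and keep the letters $f$ and $T$ for the transformed function and set. For every $t\in\mathbb R^n$ define
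$$F_t(x):=f(x)-2\sigma\langle t,x\rangle,\qquad \Delta_t(x):=F_t(x)-\min_X F_t .$$
Let $\ell_p$ be the linearization of $F_t$ at $p$. Convexity and (1) give
$$F_t(x)-|x-p|^2\le\ell_p(x)\le F_t(x). \tag{3}$$

For $x\in X$, the *tangent pair* at $x$ consists of the suspension point $(x,F_t(x))$ and the vector $\nabla F_t(x)$. By convexity, it satisfies Conditions 1 and 2 of Definition 2.1 for every $U$.

If $X$ is finite, all tangent pairs together form a certificate. In the least squares model, the theorem of Baes et al. (2016) provides at most $2^n$ tangent pairs whose half-spaces have no common lattice point. In both models, therefore,
$$c\le (D+1)^n\qquad\text{for every }t. \tag{4}$$

**3.1. From a covering to a certificate.** We say that $p\in\mathbb R^n$ *covers* $x\in X$ if $|x-p|^2<\Delta_t(x)$. By (3), this implies $\ell_p(x)>F^*$.

**Lemma 3.1.** *Let $\hat x$ minimize $F_t$ on $X$. If every point of $X\setminus\{\hat x\}$ is covered by a point of a finite set $P$, then $c\le|P|+2n+1$.*

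*Proof.* In the least squares model, add the $2n$ points $t\pm e_i$ to $P$, where the $e_i$ are the unit vectors. Then $\max_{p\in P}\ell_p(x)\to\infty$ as $|x|\to\infty$. So in both models there is $U'>F^*$ with $\max_{p\in P}\ell_p\ge U'$ on $X\setminus\{\hat x\}$. Fix $U\in(F^*,U')$.

Consider $p\in P$ for which $X_p:=\{x\in X\mid \ell_p(x)\ge U'\}$ is nonempty. We claim that some $x_p\in X$ satisfies
$$U<\ell_p(x_p)\le\inf_{X_p}\ell_p .$$
This is clear if the infimum is attained. Otherwise $X$ is a lattice and $\ell_p(X)$ is a coset of a nondiscrete subgroup of $\mathbb R$. Such a coset is dense, so it meets $(U,U')$.

By (3), the point $(x_p,F_t(x_p))$ is infeasible. With the vector $\nabla F_t(p)$ it induces the half-space $\{\ell_p<\ell_p(x_p)\}$, which contains $\{F_t\le U\}$ and misses $X_p$. These pairs and the tangent pair at $\hat x$ form a certificate. $\square$

In the other direction, a single half-space can only remove points that lie close together.

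**Observation 3.2.** *Let $H$ belong to a certificate, and let $x_1,\dots,x_k\in X\setminus H$ have centroid $\bar x$. Then*
$$\frac1k\sum_{i=1}^kF_t(x_i)-F_t(\bar x)\le\max_i\Delta_t(x_i).$$

Indeed, $\bar x\notin H$ and $H\supseteq\{F_t<F^*\}$, so $F_t(\bar x)\ge F^*$.

**Remark 3.3.** One may add to (2) convex constraints on $z$ that hold on $\mathcal Z$. The sets in Conditions 1 and 2 are then intersected with a convex set containing $\mathcal Z$. The certificates constructed above have $z_i\in\mathcal Z$ and remain valid. Observation 3.2 also remains valid, because $\bar x\in\operatorname{conv}X$. Theorems 2.3 and 2.4 are therefore unaffected.

**3.2. Multiplier certificates.** The following proof is a variant of Voronoi's classical parity argument.

*Proof of Proposition 2.6.* For almost every $t$, the points of the lattice $X$ have pairwise distinct distances to $t$. In particular $t\notin X$. Let $R$ contain, from each of the $2^n$ cosets of $2X$ in $X$, the point closest to $t$.

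Let $x\in R$ and $x'\in X\setminus\{x\}$. Then $2x'-x$ is another point of the coset of $x$, so
$$0<|2x'-x-t|^2-|x-t|^2=4\langle x'-t,\,x'-x\rangle .$$
Thus $x$ lies in the half-space of the tangent pair at $x'$. The only tangent pair that removes $x$ is the one at $x$ itself.

In a multiplier certificate, each normal vector is a nonnegative multiple of $\nabla F_t$ at the suspension point. It is nonzero because $\{F_t<F^*\}\ne\emptyset$. So every half-space is that of a tangent pair, and $2^n$ of them are needed to remove $R$. The tangent pairs used for (4) show that $2^n$ suffice.

Now let $U\ge\max_RF_t$ and take any certificate. The half-space of an infeasible suspension point contains $R$. The half-space of a feasible suspension point $(x',y')$ contains the open ball of radius $|x'-t|$ around $t$ and has $x'$ on its boundary. It is therefore tangent, and again $2^n$ half-spaces are needed. $\square$

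## 4. UPPER BOUNDS ON THE SIZE OF CERTIFICATES

For $w>0$ define the polytope
$$K_w(t):=\operatorname{conv}\{x\in X\mid\Delta_t(x)\le\sigma w^2\}.$$
The proof of Theorem 2.3 has three parts. On average, the parallel volumes of $K_w(t)$ are at most those of a ball of radius $w$, up to a polynomial factor. These volumes control coverings of $K_w(t)$ by balls. Finally, few values of $w$ matter.

**4.1. Volumes of near-optimal sets.**

**Lemma 4.1.** *In both models, if $0<w\le3n\rho$, then*
$$\mathbb E\operatorname{vol}(K_w(t)+\rho\mathbb B)\le\mathrm{poly}(n)\operatorname{vol}((w+\rho)\mathbb B).$$

*Proof.* Let $G_t:\mathbb R^n\to[0,\infty]$ be the largest lower semicontinuous convex function with $G_t\le\Delta_t/\sigma$ on $X$. Its minimum is $0$, and $G_t\le w^2$ on $K_w(t)$. In the bounded model it is infinite outside $\operatorname{conv}X\subseteq T$. Since $\Delta_t-\Delta_0$ is affine, $G_t(p)$ equals $G_0(p)-2\langle t,p\rangle$ up to a term independent of $p$.

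*Step 1: a change of variables.* For $\lambda>0$ and $u\in\mathbb R^n$ consider
$$\min_p\ \lambda|u-p|^2+G_t(p). \tag{5}$$
Put $v:=(t+\lambda u)/(1+\lambda)$. Up to terms independent of $p$, the objective is $\lambda|p|^2+G_0(p)-2(1+\lambda)\langle v,p\rangle$. By strong convexity, the minimizer is unique and is a continuous function $\pi_\lambda(v)$ of $v$ alone. Define
$$g=g_\lambda(t,u):=(1+\lambda)\big(u-\pi_\lambda(v)\big).$$

The bijection $(t,u)\mapsto(v,g)$ preserves Lebesgue measure on $\mathbb R^{2n}$. Indeed, $(t,u)\mapsto(v,u)$ is linear with determinant $(1+\lambda)^{-n}$. For fixed $v$, the map $u\mapsto g$ multiplies volumes by $(1+\lambda)^n$.

We claim that for all $r>0$,
$$\operatorname{vol}\{(t,u)\in T\times\mathbb R^n\mid |g_\lambda(t,u)|\le r\}\le\operatorname{vol}(T)\operatorname{vol}(r\mathbb B). \tag{6}$$
In the bounded model, $t\in T$ and the convexity of $T$ give
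$$v=\frac{t+\lambda\pi_\lambda(v)}{1+\lambda}+\frac{\lambda g}{(1+\lambda)^2}\ \in\ T+\frac{\lambda g}{(1+\lambda)^2}.$$
For each $g$, the point $v$ is thus confined to a translate of $T$, which proves (6).

In the least squares model, translating $t$ and $u$ by the same lattice vector translates $v$ and the minimizer of (5) by that vector, and leaves $g$ unchanged. Both $\{t\in T\}$ and $\{v\in T\}$ are fundamental domains for this action. They meet the invariant set $\{|g|\le r\}$ in sets of equal measure, so (6) holds with equality.

*Step 2: choosing $\lambda$.* Let $J$ be the least integer with $q^J\ge1+w/\rho$, so that $J=O(n\log n)$. Put $\lambda_j:=\min\{q^j-1,\,w/\rho\}$ for $j=0,\dots,J$. We claim that every $u\in K_w(t)+\rho\mathbb B$ satisfies
$$|g_{\lambda_j}(t,u)|\le\sqrt q\,(w+\rho)\quad\text{for some }j\in\{1,\dots,J\}. \tag{7}$$

Let $\varphi(\lambda)$ be the value of (5), with $\varphi(0)=0$. Let $d_j$ be the distance from $u$ to the minimizer for $\lambda_j$. Using that minimizer as a candidate for $\lambda_{j-1}$ gives
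$$\varphi(\lambda_j)-\varphi(\lambda_{j-1})\ge(\lambda_j-\lambda_{j-1})\,d_j^2 .$$
Suppose (7) fails. Since $|g_{\lambda_j}|=(1+\lambda_j)d_j$ and $1+\lambda_j\le q(1+\lambda_{j-1})$, we have
$$d_j^2>\frac{(w+\rho)^2}{(1+\lambda_{j-1})(1+\lambda_j)}\qquad\text{for all }j.$$
Summing yields
$$\varphi(w/\rho)>(w+\rho)^2\sum_{j=1}^J\Big(\frac1{1+\lambda_{j-1}}-\frac1{1+\lambda_j}\Big)=w(w+\rho).$$
But a point of $K_w(t)$ within distance $\rho$ of $u$ shows that $\varphi(w/\rho)\le w\rho+w^2$. This contradiction proves (7).

By (6) and (7), the expected volume is at most $Jq^{n/2}\operatorname{vol}((w+\rho)\mathbb B)$. Since $q^n\le e$, the lemma follows. $\square$

**4.2. Covering along normal lines.** The usual way to cover a convex set $K$ by unit balls is to sample centers from $K+\mathbb B$. Combined with Lemma 4.1, this gives about $(1+\sigma^{-1/2})^n$ centers, which is $2^n$ at $\sigma=1$. We instead sample from many parallel bodies and move each sample along its normal line.

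**Lemma 4.2.** *Let $1/n\le\sigma\le n$ and $\omega:=q^2/\sqrt\sigma$. There are radii $\rho_0,\dots,\rho_m\ge\omega/(3n)$, depending only on $n$ and with $m=O(n\log n)$, such that the following holds. For every nonempty compact convex set $K\subseteq\mathbb R^n$ there is a Borel measure $\nu$ with $\nu(x+q\mathbb B)\ge1$ for all $x\in K$ and*
$$\nu(\mathbb R^n)\le e^3(2n^3+1)\Big(1+\frac1\sigma\Big)^{n/2}\sum_{j=0}^m\frac{\operatorname{vol}(K+\rho_j\mathbb B)}{\operatorname{vol}((\omega+\rho_j)\mathbb B)}. \tag{8}$$

*Proof.* Let $m$ be the least integer with $q^m\ge n^2$, so that $q^m\le2n^2$. Set
$$\rho_j:=\sqrt{q^{2j}-q^{-2}}\quad(0\le j<m),\qquad\rho_m:=q^m.$$
Then $\rho_j\ge(n+1)^{-1/2}$ and $\omega\le q^2\sqrt n$. Hence $\omega/\rho_j\le q^{5/2}n\le3n$.

Let $d(u)$ be the distance from $u$ to $K$. For $u\notin K$, let $\theta(u)$ be the unit vector pointing from the nearest point of $K$ to $u$. Put $\theta(u):=0$ on $K$. Define a measure $\mu$ by
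$$\mu(A):=\sum_{j=0}^m\frac{\operatorname{vol}(A\cap(K+\rho_j\mathbb B))}{\operatorname{vol}(q^j\mathbb B)}.$$
Let $\nu$ be the sum of the images of $\mu$ under the maps $u\mapsto u-(i/n)\theta(u)$ for $i=0,\dots,2n^3$.

*Mass of a ball.* Fix $x\in K$ and put
$$\alpha(u):=\langle u-x,\theta(u)\rangle,\qquad\gamma(u):=|u-\alpha(u)\theta(u)-x|.$$
Convexity of $K$ gives $d(u)\le\alpha(u)\le|u-x|$. Moreover $\alpha(u)^2+\gamma(u)^2=|u-x|^2$. Therefore
$$d(u)^2\le|u-x|^2-\gamma(u)^2. \tag{9}$$

For $v\in\mathbb B$, let $j(v)$ be the largest $j\in\{0,\dots,m\}$ with $\gamma(x+q^jv)\le1$. It exists because $j=0$ qualifies. If $j=j(v)<m$, then (9) gives
$$d(x+q^{j+1}v)\le\sqrt{q^{2j+2}-1}=q\rho_j .$$
Since $d$ is convex and $d(x)=0$, it follows that $d(x+q^jv)\le\rho_j$. This last inequality is trivial for $j=m$.

Let $E_j:=\{v\in\mathbb B\mid j(v)=j\}$ and $Y:=\{u\mid\gamma(u)\le1,\ |u-x|\le2n^2\}$. We have shown that $x+q^jE_j\subseteq Y\cap(K+\rho_j\mathbb B)$. Hence
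$$\mu(Y)\ge\sum_{j=0}^m\frac{\operatorname{vol}(E_j)}{\operatorname{vol}(\mathbb B)}=1 .$$
For each $u\in Y$, some $i/n$ is within $1/n$ of $\alpha(u)$. The corresponding image of $u$ lies within $1+1/n=q$ of $x$. Thus $\nu(x+q\mathbb B)\ge1$.

*Total mass.* For $j<m$, the Cauchy–Schwarz inequality gives
$$\rho_j+\omega\le\sqrt{\rho_j^2+q^{-2}}\,\sqrt{1+q^2\omega^2}\le q^{j+3}\sqrt{1+1/\sigma}.$$
For $j=m$ we have $\omega\le q^{m+2}/n$, and so $\rho_m+\omega\le q^{m+3}$. For every $j$, therefore,
$$\operatorname{vol}((\omega+\rho_j)\mathbb B)\le e^3(1+1/\sigma)^{n/2}\operatorname{vol}(q^j\mathbb B).$$
Since $\nu(\mathbb R^n)=(2n^3+1)\mu(\mathbb R^n)$, this proves (8). $\square$

**4.3. The number of scales.** We say that $x\in X$ has *scale* $w$ if
$$w/q<\sqrt{\Delta_t(x)/\sigma}\le w.$$
The next lemma keeps the condition number of $Q$ out of the bound. Put $\eta:=(D+1)^{-n}$.

**Lemma 4.3.** *There is a set $W\subset(0,\infty)$, independent of $t$ and of size at most $\mathrm{poly}(n)\log(2D)$, with the following property. With probability at least $1-n\eta$, the minimizer $\hat x$ is unique, and at most $2n^2$ points suffice to cover all $x\in X\setminus\{\hat x\}$ that have no scale in $W$.*

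*Proof.* We first show that with probability at least $(1-\eta)^n\ge1-n\eta$, some $\hat x\in X$ satisfies
$$F_t(x)-F_t(\hat x)\ge\sigma\eta|x-\hat x|^2\qquad\text{for all }x\in X. \tag{10}$$
Suppose $\hat x$ minimizes $F_{t'}(x)-\sigma\eta|x|^2$ on $X$, and put $t:=t'+\eta\hat x$. This function differs from $F_t(x)-\sigma\eta|x-\hat x|^2$ by a constant. So (10) holds, and $\hat x$ is the unique minimizer of $F_t$.

In the bounded model, partition the points $t'\in(1-\eta)T$ according to $\hat x$, and translate each part by $\eta\hat x$. The translates lie in $T$ by convexity and are disjoint by uniqueness. Their total volume is $(1-\eta)^n\operatorname{vol}(T)$.

In the least squares model, the points $t$ obtained in this way form the set $X+(1-\eta)\mathcal V$, where $\mathcal V$ is the Voronoi cell of the origin. This set fills the fraction $(1-\eta)^n$ of $T$.

Next choose $v_1,v_2,\dots\in X-X$ greedily, each a shortest vector outside the span of its predecessors, until they span $X-X$. Put $\beta_k:=|v_k|$ and $V_k:=\operatorname{span}(v_1,\dots,v_k)$. The $\beta_k$ are nondecreasing.

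Assume (10). Let $x\ne\hat x$, and let $k$ be least with $x-\hat x\in V_k$. Then $|x-\hat x|\ge\beta_k$, which gives the left inequality in
$$\sqrt\eta\,\beta_k\le\sqrt{\Delta_t(x)/\sigma}\le(nD)^{2n}\beta_k. \tag{11}$$
We exhibit at most $2n^2$ points that cover every $x$ violating the right inequality.

In the bounded model, the single point $\hat x$ suffices. Apply Cramer's rule in the original integer coordinates. The coefficients of $x-\hat x$ with respect to $v_1,\dots,v_k$ have absolute value at most $k!D^k\le(nD)^n$. If $\hat x$ does not cover $x$, then
$$\sqrt{\Delta_t(x)/\sigma}\le\sqrt n\,|x-\hat x|\le n^{3/2}(nD)^n\beta_k\le(nD)^{2n}\beta_k .$$

In the least squares model, let $t_k$ be the orthogonal projection of $t$ onto $\hat x+V_k$. On this affine space,
$$\Delta_t(x)=|x-t_k|^2-|\hat x-t_k|^2.$$
Rounding the coefficients of $t_k-\hat x$ with respect to $v_1,\dots,v_k$ gives a lattice point of this space within $n\beta_k$ of $t_k$. Hence $|\hat x-t_k|\le n\beta_k$.

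For each $k$, take the $2k$ points $t_k+n\beta_k\theta$, where $\theta$ runs through an orthonormal basis of $V_k$ and its negatives. If $x$ violates the right inequality of (11), then $|x-t_k|^2>n^3\beta_k^2$. So $\langle\theta,x-t_k\rangle>n\beta_k$ for one of these $\theta$, and
$$|x-t_k-n\beta_k\theta|^2<|x-t_k|^2-n^2\beta_k^2\le\Delta_t(x).$$
Thus $x$ is covered.

Finally, let $W$ consist of the integer powers of $q$ that lie in one of the at most $n$ intervals $[\sqrt\eta\,\beta_k,\ q(nD)^{2n}\beta_k]$. Every $x$ satisfying (11) has a scale in $W$, and $|W|=O(n^3\log(2nD))$. $\square$

**4.4. Assembling the certificate.** We use the $\varepsilon$-net theorem of Haussler and Welzl (1987) in the following form. Given a probability measure on $\mathbb R^n$ and $\tau\ge1$, any finite family of balls of measure at least $1/\tau$ can be pierced by $C_0n\tau\log(2n\tau)$ points. Here $C_0\ge1$ is an absolute constant.

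*Proof of Theorem 2.3.* For $w\in W$, apply Lemma 4.2 to $(\omega/w)K_w(t)$. Let $\tau_w(t)\ge1$ be the right-hand side of (8). Lemma 4.1, applied with $\rho=w\rho_j/\omega$, gives
$$\mathbb E\,\tau_w\le\mathrm{poly}(n)(1+1/\sigma)^{n/2}. \tag{12}$$

After normalizing $\nu$ and scaling back, every ball with center in $K_w(t)$ and radius $qw/\omega=\sqrt\sigma\,w/q$ has measure at least $1/\tau_w$. If $x$ has scale $w$, then $x\in K_w(t)$, and every point of the ball around $x$ covers $x$. Hence $C_0n\tau_w\log(2n\tau_w)$ points cover all points of scale $w$.

On the event of Lemma 4.3 we conclude that
$$c\le2n^2+2n+1+C_0n\log(2n/\eta)\sum_{w\in W}\tau_w .$$
This follows from Lemma 3.1 if all $\tau_w\le1/\eta$, and from (4) otherwise.

By (4), the complementary event contributes at most $n\eta(D+1)^n=n$ to the expectation. The theorem now follows from (12), the bound on $|W|$, and $\log(2n/\eta)=O(n\log(2D))$. $\square$

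## 5. LOWER BOUNDS ON THE SIZE OF CERTIFICATES

We first find a lattice on which each half-space can remove only polynomially many near-optimal points. We then lift it onto a paraboloid, which allows us to adjust the growth of the objective along the feasible set to $\sigma$.

Put $a:=n^{-2/n}$ and $b:=n^{-1/n}$, and let $\kappa_n:=\operatorname{vol}(\mathbb B)$. We call a finite set a *cluster* if each of its nonempty subsets has mean squared distance at most $a^2$ from its own centroid.

**5.1. An auxiliary lattice.** We need two published results.

The first concerns a Haar-random lattice $L\subset\mathbb R^n$ of determinant $\kappa_n$ (Siegel 1945; Macbeath and Rogers 1958). For nonnegative measurable $\psi$,
$$\mathbb E\sum_{v\in L\setminus\{0\}}\psi(v)=\kappa_n^{-1}\int\psi .$$
Moreover, for $k<n$, a measurable set $E\subseteq\mathbb R^{nk}$ contains on average at most $\operatorname{vol}(E)/\kappa_n^k$ primitive $k$-tuples of $L$. A tuple is primitive if it extends to a basis of $L$.

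The second is Theorem 2 of Lee et al. (2023). Suppose an integer matrix has $k$ rows, rank $k$, and all $k\times k$ minors bounded in absolute value by an integer $M\ge3$. Then it has at most $(k^2+k)M^2/2$ distinct nonzero columns up to sign.

Part (i) of the next lemma is a list-size bound of the kind studied by Zhang and Vatedka (2019). A crude polynomial bound is enough for us.

**Lemma 5.1.** *Let $n$ be sufficiently large, and let $r>0$ satisfy $r^n\ge n$. There is a lattice $L$ of determinant $\kappa_n$ such that:*

(i) *every cluster in $L$ has at most $3n^4$ points;*

(ii) *every nonzero vector of $L$ has length at least $1/2$;*

(iii) *for $t$ uniform modulo $L$, with probability at least $3/4$, the distance from $t$ to $L$ is at least $b$ and $t+r\mathbb B$ contains at least $r^n/2$ points of $L$.*

*Proof.* We show that a Haar-random lattice has each property with probability $1-o(1)$, uniformly in $r$. Property (ii) fails with probability at most $2^{-n}$.

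For (iii), let $N$ be the number of points of $L$ in $t+r\mathbb B$. Averaging first over $t$ and then over $L$ gives $\mathbb EN=r^n$ and
$$\mathbb E\,N(N-1)=\mathbb E\sum_{v\in L\setminus\{0\}}\frac{\operatorname{vol}(r\mathbb B\cap(v+r\mathbb B))}{\kappa_n}=r^{2n}.$$
By Chebyshev's inequality, $N<r^n/2$ has probability at most $4/n$. The distance from $t$ to $L$ is below $b$ with probability at most $b^n=1/n$. By Markov's inequality, $L$ violates (iii) with probability at most $20/n$.

For (i), let $1\le k\le n/2$. If $x_0,\dots,x_k$ are distinct points of a cluster, their differences $v_i=x_i-x_0$ form a tuple in the ellipsoid
$$\mathcal E_k:=\Big\{(v_1,\dots,v_k)\ \Big|\ \sum_i|v_i|^2-\frac1{k+1}\Big|\sum_iv_i\Big|^2\le(k+1)a^2\Big\}.$$
The quadratic form has determinant $(k+1)^{-n}$. Stirling's formula gives $\kappa_{nk}/\kappa_n^k\le(3\sqrt n)^kk^{-nk/2}$. Therefore
$$\frac{\operatorname{vol}(\mathcal E_k)}{\kappa_n^k}=\frac{\kappa_{nk}}{\kappa_n^k}\big((k+1)a^2\big)^{nk/2}(k+1)^{n/2}\le(3n^{-3/2})^k(en)^{n/2}.$$

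Define the *index* of a linearly independent tuple in $L$ as the index of the lattice it generates in the intersection of $L$ with its span. A tuple of index $I$ is a primitive tuple multiplied by a $k\times k$ matrix in Hermite normal form of determinant $I$. The number $h_k(I)$ of these matrices satisfies $h_1(I)=1$ and
$$h_k(I)=\sum_{d\mid I}d^{k-1}h_{k-1}(I/d).$$
By induction, $h_k(I)\le I^k$. Each such matrix multiplies volumes in $\mathbb R^{nk}$ by $I^n$. Hence the expected number of independent tuples of index $I$ in $\mathcal E_k$ is at most
$$I^{-n/2}(3n^{-3/2})^k(en)^{n/2}. \tag{13}$$

For $k=\lfloor n/2\rfloor$, the sum of (13) over all $I\ge1$ is $n^{-n/4+o(n)}$. The sum over all $k\le n/2$ and $I>3n$ is at most $3n^2(e/3)^{n/2}$. Both tend to zero, so with probability $1-o(1)$ no tuple of either kind exists.

In that case, take a cluster with at least two points, and subtract one of its points from all the others. The differences span a space $V$ of dimension $k\le n/2-1$. In a basis of $L\cap V$, they form an integer matrix whose $k\times k$ minors are at most $3n$ in absolute value. By the theorem of Lee et al., the cluster has at most $1+9n^2(k^2+k)\le3n^4$ points. $\square$

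**5.2. Least squares problems.**

*Proof of Theorem 2.4(ii).* Apply Lemma 5.1 with $r=\sqrt2\,a$. Let $B$ be a basis matrix of $L$, and put $Q=B^\top B$. On the event in Lemma 5.1(iii), at least $r^n/2$ lattice points satisfy $\Delta_t\le r^2-b^2\le a^2$.

The left-hand side in Observation 3.2 is now the mean squared distance from the centroid. So those of these points that lie outside a given half-space of a certificate form a cluster. Hence
$$c\ge \frac{r^n}{6n^4}=\frac{2^{n/2}}{6n^6}.\qquad\square$$

**5.3. An example for every perturbation size.**

*Proof of Theorem 2.4(i).* We construct an instance with $n+1$ variables for $1/(n+1)\le\sigma\le n+1$. Put $r:=a\sqrt{1+1/\sigma}$, so that $r\le n$. If $r^n<n$, the claimed bound is below $1$, and any instance of the stated form will do. Otherwise take $L$ from Lemma 5.1.

*A basis.* The transference theorem of Banaszczyk (1993) states that $\lambda_1(L)\lambda_n(L^*)\le n$, where $\lambda_i$ are the successive minima and $L^*$ is the dual lattice. By Lemma 5.1(ii), $\lambda_n(L^*)\le2n$. Every lattice of rank $n$ has a basis of vectors of length at most $n\lambda_n$. So $L$ has a basis matrix $B$ such that the rows of $B^{-1}$ have length at most $2n^2$. By Cramer's rule and Hadamard's inequality, the columns of $B$ have length at most $\kappa_n(2n^2)^{n-1}\le(2n^2)^n$.

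*The instance.* Write the variables as $(z,z_0)\in\mathbb Z^n\times\mathbb Z$. Put
$$D:=n^{5n},\qquad T:=[0,n^5]^n\times[0,D],\qquad\delta:=\frac1{2\sigma n^3D^2},$$
$$f(z,z_0):=|Bz|^2+(\sigma-1)\frac{z_0}{n^4},\qquad Q:=\begin{pmatrix}B^\top B&0\\0&\delta\end{pmatrix}.$$
Then $f$ is convex and satisfies (1).

The *lift* of $z\in\{0,\dots,n^5\}^n$ is the point $(z,\lceil n^4|Bz|^2\rceil)$. It lies in $T$ for large $n$, since $n^4|Bz|^2\le n^{16}(2n^2)^{2n}\le D$. For $\sigma<1$, let $\mathcal Z$ be the set of all lifts. For $\sigma\ge1$, let
$$\mathcal Z:=\{(z,z_0)\in T\cap\mathbb Z^{n+1}\mid z_0\ge n^4|Bz|^2\}.$$

*The objective on $\mathcal Z$.* Write $s=(s',s_0)$ and $t:=Bs'$. Then
$$F(z,z_0)+\sigma|t|^2=\sigma|Bz-t|^2+(\sigma-1)\Big(\frac{z_0}{n^4}-|Bz|^2\Big)-2\sigma\delta s_0z_0 . \tag{14}$$
Since $|\sigma-1|\le n$, the middle term is at least $-n^{-3}$ on $\mathcal Z$ and at most $n^{-3}$ at lifts. The last term lies in $[-n^{-3},0]$.

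The point $t$ is uniform modulo $L$. With probability at least $3/4-4/n\ge1/2$, the event in Lemma 5.1(iii) occurs and $s'\in[2n^3,\,n^5-2n^3]^n$. Assume both.

If $|Bz-t|\le r$, then each coordinate of $z-s'$ is at most $2n^2r\le2n^3$ in absolute value. So every integer vector $z$ with $|Bz-t|\le r$ has a lift in $\mathcal Z$, and there are at least $r^n/2$ of them. By (14), each of these lifts satisfies
$$F-F^*\le\sigma(r^2-b^2)+3n^{-3}=a^2-\sigma(b^2-a^2)+3n^{-3}\le a^2 .$$
The last step uses $b^2-a^2=a^2(n^{2/n}-1)\ge1/n$, which holds for large $n$.

*Counting half-spaces.* The function $F$ is $|Bz|^2$ plus an affine function. Consider those of these lifts that lie outside a given half-space of a certificate. By Observation 3.2, their points $Bz$ form a cluster in $L$, so there are at most $3n^4$ of them. Therefore, for large $n$,
$$c\ge\frac{r^n}{6n^4}=\frac{(1+1/\sigma)^{n/2}}{6n^6}\ge(n+1)^{-7}\Big(1+\frac1\sigma\Big)^{(n+1)/2},$$
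where the last step uses $1+1/\sigma\le n+2$. $\square$

## 6. OUTLOOK AND CONCLUSION

With a cutoff close to the optimal value, the freedom in generalized certificates reduces the expected size for integer least squares from $2^n$ to at most $\mathrm{poly}(n)\,2^{n/2}$, for every nonsingular matrix. In the bounded model the optimal base is $\sqrt{1+1/\sigma}$. The lower bounds use only that each half-space contains the strict sublevel set of the optimum. No further relaxation of the rules for choosing such half-spaces can improve them.

Several questions remain open. We do not know whether certificates of the stated size can be computed in a comparable number of steps. For $\sigma<1$ we do not know the optimal base for feasible sets given by convex constraints; by Doignon's theorem it is smaller than $\sqrt{1+1/\sigma}$ when $\sigma<1/3$. Our examples use general integer variables, so a better bound may hold for binary problems. Finally, it would be interesting to know whether $\mathrm{poly}(n)\,2^{n/2}$ half-spaces suffice on average for a uniformly random translate of an arbitrary coercive convex function.
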